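\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ques}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\DeclareMathOperator{\tr}{trace}

\title{Multipartite Graphs and the Measure of Exact Recovery\\
for the Trace and Nuclear Norm Heuristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive semidefinite matrix of order $n$ and fixed rank, with a Gaussian
factor, is observed on the edges of a loopless graph. We determine, up to a
factor $1+o(1)$, how many edges the best graph needs for the trace heuristic
to recover the matrix. The answer is $n\log_k n$ among $k$-partite graphs,
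for fixed $k\ge3$, and $n\log n/\log\log n$ among all loopless graphs. For
the nuclear norm heuristic and an $\frac n2\times\frac n2$ matrix of fixed
rank with Gaussian factors, the best pattern needs $n\log_2n$ entries. In
each case, with $c$ times as many entries, $c>0$ fixed, the largest possible
probability of recovery is $\exp(-n^{1-c+o(1)})$. For Gaussian data and
optimal patterns, this answers a question of Davidson and Wolkowicz on the
measure of the set where the heuristic fails.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a loopless graph on $V=\{1,\ldots,n\}$, and let $\PP$
project a symmetric matrix onto its entries indexed by $E$. Given the data
$\PP(X)$ of a positive semidefinite (PSD) matrix $X$ of low rank, the
\emph{trace heuristic} solves
\begin{equation}\label{eq:trace}
\min\{\tr Y:\ Y\succeq0,\ \PP(Y)=\PP(X)\}.
\end{equation}
When $G$ is bipartite, its edges are positions in the off-diagonal block $Z$
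of $X$. Then \eqref{eq:trace} is the semidefinite form of the \emph{nuclear
norm heuristic}
\begin{equation}\label{eq:nuc}
\min\{\|Z'\|_*:\ Z'_{ij}=Z_{ij},\ ij\in E\}.
\end{equation}

Davidson and Wolkowicz \cite{DW} study when the image under $\PP$ of the PSD
matrices of rank at most $r$ is closed. For $r=1$ and connected loopless
$G$, they show that this happens only for complete bipartite graphs. They go
on to observe that \eqref{eq:nuc} misses some rank one matrix as soon as one
entry is not sampled \cite[Remark 3.1]{DW}. Their paper ends by proposing
multipartite graphs as the next class to study, and by asking about the
measure of the sets on which the heuristic fails. We take up the question of
measure, for bipartite and multipartite graphs together.

\begin{ques}
How small can the failure set be for a $k$-partite graph with $m$ edges? In
particular, up to which $m$ can failure for some matrices be strengthened to
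failure for almost all matrices, whatever the graph?
\end{ques}

The answer is stated in Section \ref{sect:main}. Section \ref{sect:indep}
uses independent sets to bound the probability of recovery on an arbitrary
graph. Sections \ref{sect:part} and \ref{sect:multi} construct graphs that
match this bound. Section \ref{sect:concl} lists the resulting thresholds
and some open questions.

\subsection{Background}

Logarithms are natural unless a base is shown. A graph is
\emph{$k$-partite} if it has a proper colouring with $k$ colours. The set of
vertices with a neighbour in $S$ is $\NN(S)$. The link between
\eqref{eq:trace} and \eqref{eq:nuc} is the following, see \cite{RFP}. A PSD
matrix with off-diagonal block $Z$ has trace at least $2\|Z\|_*$. If
$Z=U_1\Sigma U_2^T$ is a compact singular value decomposition, then equality
holds for
\begin{equation}\label{eq:lift}
\begin{bmatrix}U_1\\U_2\end{bmatrix}\Sigma
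\begin{bmatrix}U_1\\U_2\end{bmatrix}^T.
\end{equation}

Throughout, $F\in\R^{n\times r}$ has independent standard normal entries,
and the graph is chosen before $F$ is drawn. We consider two settings.
\begin{itemize}
\item In the \emph{PSD setting}, $X=FF^T$. \emph{Recovery} means that $X$ is
the unique optimum of \eqref{eq:trace}.
\item In the \emph{bipartite setting}, $n$ is even, $r\le n/2$, and
$Z=F_1F_2^T$, where $F_1,F_2$ are the upper and lower halves of $F$. Every
edge joins the two halves of $V$. \emph{Recovery} means that $Z$ is the
unique optimum of \eqref{eq:nuc}.
\end{itemize}

Most work on \eqref{eq:nuc}, starting with Cand\`es and Recht \cite{CR},
samples the positions uniformly at random. Hariri \cite{H1} and Yan et
al.\ \cite{Yan} recently proved that $O(\mu rn\log n)$ positions suffice at
incoherence $\mu$. Bhojanapalli and Jain \cite{BJ} use a fixed expander with
$O(\mu^2r^2n)$ edges, under an additional incoherence assumption. Gaussian
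factors of fixed rank have $\mu$ of order $\log n$, so these bounds are of
order $n\log^2n$ here.

The lower bound of Cand\`es and Tao \cite{CT} comes from rows that a random
sample misses, and does not apply to a designed pattern. Hariri \cite{H2}
gives lower bounds for arbitrary designs. They concern worst case matrices
and hold for every decoder. In our settings no bound that holds for every
decoder can exceed $rn$, see Remark \ref{rem:linear}.

For the complete loopless graph, \eqref{eq:trace} is minimum trace factor
analysis. Its exactness was studied by Saunderson, Chandrasekaran, Parrilo
and Willsky \cite{SCPW}, using the balanced vectors of Delorme and Poljak
\cite{DP}. Our starting point is their optimality condition, written for a
general graph with the orthonormal representations of Lov\'asz \cite{Lov}.

\subsection{Main Results}\label{sect:main}

For $k\ge3$, let $p_k(n,m)$ be the largest probability of recovery in the
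PSD setting among loopless $k$-partite graphs with at most $m$ edges. Let
$p_2(n,m)$ be the corresponding maximum in the bipartite setting.

\begin{theorem}\label{thm:main}
Fix the rank $r\ge1$ and a constant $c>0$. Let $k=k(n)\ge2$ be any sequence
of integers, with $n$ even whenever $k=2$, and put
$k_*=\min\{k,\log n\}$. Then, as $n\to\infty$,
\[
p_k\Bigl(n,\ c\,\frac{n\log n}{\log k_*}\Bigr)
=\exp\bigl(-n^{1-c+o(1)}\bigr).
\]
\end{theorem}

For $c<1$, therefore, every graph in the class fails on almost all data. For
$c>1$, the smallest failure set has measure $n^{1-c+o(1)}$. The choice $k=n$
covers all loopless graphs. The negative half of the theorem has an explicit
form that does not depend on the rank.

\begin{theorem}\label{thm:lower}
Let $k,d\ge2$ be integers and $q=\min\{k,d+1\}$. Let $G$ be a loopless
$k$-partite graph with average degree at most $d$. In the PSD setting, for
every $r\ge1$,
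\begin{equation}\label{eq:lower}
\Pr\{X\text{ is optimal in \eqref{eq:trace}}\}
\le\exp\Bigl(-\frac{n\,q^{-d/2}}{1000\,(d+1)^7}\Bigr).
\end{equation}
In the bipartite setting, the probability that $Z$ is optimal in
\eqref{eq:nuc} is at most the same expression, with $q=2$, plus
$2\exp(-n/(36d^2))$.
\end{theorem}

\begin{remark}\label{rem:linear}
A linear number of entries suffices if the rank restriction is kept. For
$n\ge3r$, take a complete tripartite graph on three $r$-sets $A,B,C$, and
join all other vertices to $A$. This tripartite graph has $rn$ edges. Almost
surely it determines $X$ among PSD matrices of rank at most $r$, by the
formulas
\[
X_{AA}=X_{AB}X_{CB}^{-1}X_{CA},\qquad X=X_{VA}X_{AA}^{-1}X_{AV}.
\]
Similarly, $r$ rows and $r$ columns determine $Z$. A linear number also
suffices for \eqref{eq:trace} if loops are allowed. Indeed, the first $r$
rows and the diagonal almost surely have only one PSD completion, because
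the Schur complement has zero diagonal.
\end{remark}

\section{Independent Sets and Failure of Recovery}\label{sect:indep}

In this section $G,k,d,q$ are as in Theorem \ref{thm:lower}, and $\eta=1/d$.
We will see that recovery fails when a vertex is much heavier than its
neighbourhood. The difficulty is that a designed graph can make these events
strongly dependent, by letting many vertices share their neighbours. We show
that a shared neighbour can support only a limited number of heavy vertices.

\subsection{Balanced Vectors}

An \emph{orthonormal representation} of $G$ is a family of unit vectors
$w_i$, $i\in V$, in which distinct nonadjacent vertices get orthogonal
vectors. Call $z\in\R^n$ \emph{balanced} if $\sum_iz_iw_i=0$ for some
orthonormal representation. Call $x\in\R^n$ \emph{nearly balanced} if some
balanced $z$ satisfies $x_i^2\le z_i^2\le(1+\eta)x_i^2$ for all $i$.

\begin{lemma}\label{lem:dual}
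If $X$ is optimal in \eqref{eq:trace}, then every vector in its range is
balanced. If $Z$ is optimal in \eqref{eq:nuc}, and $u_1,u_2$ is a pair of
unit singular vectors for a positive singular value, then $(u_1,u_2)$ is
balanced.
\end{lemma}
\begin{proof}
Since $G$ has no loops, $X+I$ is strictly feasible. Strong duality gives
$K\succeq0$ with $KX=0$ and with $K-I$ supported on $E$. Thus $K$ is the Gram
matrix of an orthonormal representation, and $Kz=0$ means
$\sum_iz_iw_i=0$. If $Z$ is optimal, apply this to the matrix
\eqref{eq:lift}, which is then optimal in \eqref{eq:trace}.
\end{proof}

The next lemma plays the role of Hall's condition for matchings. Put
$\alpha=(1+\eta)^2(q-1)$.

\begin{lemma}\label{lem:hall}
Let $x$ be nearly balanced. Let $S$ be an independent set of vertices of
degree at most $d$, and let $T\subseteq V\setminus S$. If
\begin{equation}\label{eq:active}
x_i^2\ge1+\alpha\sum_{j\in\NN(i)\cap T}x_j^2
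\end{equation}
for every $i\in S$, then
$|S|\le(d+1)^2\sum_{j\in\NN(S)\setminus T}x_j^2$.
\end{lemma}
\begin{proof}
Take $z$ and $w$ from the definitions. For $i\in S$ we have $-z_i=a_i+b_i$,
where
\[
a_i=\Bigl\langle w_i,\sum_{j\in\NN(i)\cap T}z_jw_j\Bigr\rangle,\qquad
b_i=\sum_{j\in\NN(i)\setminus T}z_j\langle w_i,w_j\rangle.
\]
The set $\NN(i)$ splits into at most $q-1$ independent sets, and the $w_j$
are orthonormal on each of them. By Cauchy--Schwarz,
$a_i^2\le(q-1)\sum_{j\in\NN(i)\cap T}z_j^2$. Hence
\[
x_i^2\le(1+\eta)a_i^2+(1+d)b_i^2
\le\alpha\sum_{j\in\NN(i)\cap T}x_j^2+(d+1)b_i^2.
\]
Using \eqref{eq:active}, Cauchy--Schwarz, and $d(1+\eta)=d+1$, we get
\[
1\le(d+1)b_i^2
\le(d+1)^2\sum_{j\in\NN(i)\setminus T}x_j^2\langle w_i,w_j\rangle^2.
\]
Now sum over $i\in S$. The vectors $w_i$, $i\in S$, are orthonormal, so
$\sum_{i\in S}\langle w_i,w_j\rangle^2\le1$ for each $j$.
\end{proof}

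\subsection{Measure of the Nearly Balanced Vectors}

\begin{prop}\label{prop:measure}
The probability that a standard normal vector $x\in\R^n$ is nearly balanced
is at most the right side of \eqref{eq:lower}.
\end{prop}
\begin{proof}
At least $n/(d+1)$ vertices have degree at most $d$. Among them choose
greedily an independent set $S_0$ with $|S_0|\ge n/(d+1)^2$. Set
\[
\lambda=\frac{1+\eta}2,\qquad p_0=\frac1{7\sqrt d},\qquad
b=4d(d+1)^2,\qquad\theta=\frac\eta b.
\]

\emph{Marking.} Since $e^{\eta t}\ge\eta t$ and $\lambda\le1$, the density
of $x_i^2$ satisfies
\[
\frac{e^{-t/2}}{\sqrt{2\pi t}}\ge p_0\,\lambda e^{-\lambda(t-1)},
\qquad t\ge1.
\]
We may therefore generate $x_i^2$, $i\in S_0$, as follows. Mark each $i$
independently with probability $p_0$. For marked $i$, let $x_i^2-1$ be
exponential with rate $\lambda$. For unmarked $i$, use the normalized
remainder of the density.

\emph{Revealing neighbours.} Start with $T=\emptyset$. At each stage let $S$
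be the set of marked vertices that satisfy \eqref{eq:active}, and call them
\emph{active}. If some $j\in\NN(S)\setminus T$ has at most $b$ active
neighbours, add the least such $j$ to $T$, and reveal $x_j$ and the new set
$S$. Otherwise stop. Note that $T$ never meets $S_0$.

Condition on the marks and on all that has been revealed. The $x_j$ with
$j\notin S_0\cup T$ are still independent standard normal variables. By the
memoryless property, the slacks in \eqref{eq:active} of the active vertices
are exponential with rate $\lambda$, independent of each other and of these
$x_j$. So, when $j$ is added to $T$, each of its active neighbours stays
active with conditional probability
\[
\rho=\Ex e^{-\lambda\alpha x_j^2}=(1+2\lambda\alpha)^{-1/2}
\ge(1+\eta)^{-3/2}q^{-1/2}.
\]

\emph{A supermartingale.} Put
\[
\sigma=(1-\eta)\rho,\qquad
\Phi=\theta\sum_{i\in S}\sigma^{|\NN(i)\setminus T|}.
\]
Suppose that the next vertex $j$ has $b'\le b$ active neighbours. For each
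such neighbour $i$, write its current term in $\Phi$ as $\sigma a_i$, so
that $a_i\le\theta$. After the step this term is $a_i\xi_i$, where $\xi_i$
indicates that $i$ stays active. No other term changes. Since
$b'a_i\le\eta$, we have $1-e^{-b'a_i}\ge(1-\eta)b'a_i$. H\"older's
inequality gives, conditionally on the past,
\[
\Ex\exp\Bigl(-\sum_ia_i\xi_i\Bigr)
\le\prod_i\bigl(1-\rho(1-e^{-b'a_i})\bigr)^{1/b'}
\le\exp\Bigl(-\sigma\sum_ia_i\Bigr).
\]
Thus $e^{-\Phi}$ is a supermartingale. The process stops within $n$ steps,
and initially each marked vertex contributes at least $\theta\sigma^d$.
Therefore the final value $\Phi_{\rm end}$ satisfies
\begin{equation}\label{eq:super}
\Ex e^{-\Phi_{\rm end}}
\le\bigl(1-p_0(1-e^{-\theta\sigma^d})\bigr)^{|S_0|}
\le\exp\bigl(-\tfrac12|S_0|\,p_0\theta\sigma^d\bigr).
\end{equation}

\emph{The final state.} At the end, every vertex of $U=\NN(S)\setminus T$
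has more than $b$ neighbours in $S$. Hence
$|U|\le d|S|/b=|S|/(4(d+1)^2)$. The $x_j$, $j\in U$, have not been revealed,
and $\Ex e^{x_j^2/4}=\sqrt2$. By Lemma \ref{lem:hall} and Markov's
inequality, the conditional probability that $x$ is nearly balanced is at
most
\[
2^{|U|/2}\exp\Bigl(-\frac{|S|}{4(d+1)^2}\Bigr)
\le\exp\Bigl(-\frac{|S|}{8(d+1)^2}\Bigr)
\le e^{-\theta|S|}\le e^{-\Phi_{\rm end}}.
\]
So \eqref{eq:super} bounds the probability in question. Finally,
$\sigma^d\ge\frac14e^{-3/2}q^{-d/2}\ge q^{-d/2}/18$, and so
\[
\tfrac12|S_0|\,p_0\theta\sigma^d
\ge\frac{nq^{-d/2}}{1008\,d^{5/2}(d+1)^4}
\ge\frac{nq^{-d/2}}{1000\,(d+1)^7}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the PSD setting, apply Lemma \ref{lem:dual} and Proposition
\ref{prop:measure} to the first column of $F$.

In the bipartite setting, write the polar decompositions $F_i=O_iR_i$. The
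frames $O_1,O_2$ are uniformly distributed, and independent of each other
and of $R_1,R_2$. Choose a leading singular pair $a_1,a_2$ of $R_1R_2^T$
measurably. Then $u_i=O_ia_i$, $i=1,2$, is a leading singular pair of $Z$,
and $u_1,u_2$ are independent uniform unit vectors. Hence $(u_1,u_2)$ has
the law of $(x'/\|x'\|,x''/\|x''\|)$, where $x=(x',x'')$ is standard normal.

Suppose that this last vector is balanced, and that $\|x'\|^2$ and
$\|x''\|^2$ are within a factor $1+\eta$. Multiplying by
$\max\{\|x'\|,\|x''\|\}$ shows that $x$ is nearly balanced. On the other
hand, the exponential Markov inequality with parameter $\eta/(4+4\eta)$
gives
\[
\Pr\{\|x'\|^2-(1+\eta)\|x''\|^2\ge0\}
\le\Bigl(1-\frac{\eta^2}{(2+\eta)^2}\Bigr)^{n/4}\le e^{-n/(36d^2)},
\]
and likewise with $x',x''$ exchanged. Lemma \ref{lem:dual} and Proposition
\ref{prop:measure} complete the proof.
\end{proof}

\section{Partitioned Graphs}\label{sect:part}

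We now turn to sufficient conditions. Let $H$ be a graph with at least one
edge, and let $s\ge r$. A \emph{blow-up} $G$ of $H$ replaces each vertex $v$
by an independent set of $s$ or $s+1$ vertices, and each edge by a complete
bipartite graph. Let $F_v$ be the block of rows of $F$ belonging to $v$, and
put
\[
M_v=\frac1sF_v^TF_v.
\]
These $r\times r$ matrices are almost surely positive definite.

\subsection{A Criterion for Recovery}

Call a family $(Q_v)_{v\in V(H)}$ of matrices with $r$ rows, and a common
number of columns, \emph{compatible} if $Q_uQ_v^T=I$ for all edges $uv$. Put
$\Delta_v=Q_vQ_v^T-I$. If $C$ is a clique and the reals $a_v$, $v\in C$, sum
to zero, then
\[
\sum_{v\in C}a_v^2\Delta_v
=\Bigl(\sum_{v\in C}a_vQ_v\Bigr)\Bigl(\sum_{v\in C}a_vQ_v\Bigr)^T\succeq0.
\]
Any family $(\Delta_v)$ of symmetric matrices for which all these sums are
PSD is called \emph{admissible}. For an edge $uv$, the identity reads
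\begin{equation}\label{eq:edge}
\Delta_u+\Delta_v=(Q_u-Q_v)(Q_u-Q_v)^T.
\end{equation}
Such sums of squares are the PSD stresses of rigidity theory \cite{Con}. We
say that positive definite matrices $(M_v)$ \emph{certify} $H$ if
\[
\sum_v\tr(M_v\Delta_v)>0
\quad\text{for every nonconstant compatible family }(Q_v).
\]

\begin{lemma}\label{lem:blow}
Let $F\in\R^{n\times r}$ be any matrix whose $(M_v)$ certify $H$. Then
$X=FF^T$ is the unique optimum of \eqref{eq:trace} for the blow-up $G$. If
$H$ is bipartite, then the off-diagonal block $Z$ of $X$ is the unique
optimum of \eqref{eq:nuc}.
\end{lemma}
\begin{proof}
Let $Y=PP^T$ be feasible, and split $P$ into blocks $P_v$. The matrices
$Q_v=F_v^\dagger P_v$, where $\dagger$ denotes the Moore--Penrose inverse,
are compatible. Since $F_vF_v^\dagger$ is an orthogonal projection,
\[
\tr Y-\tr X=s\sum_v\tr(M_v\Delta_v)+\sum_v\|P_v-F_vQ_v\|_F^2.
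\]
If $\tr Y\le\tr X$, then all the $Q_v$ equal one matrix $Q$. Compatibility
gives $QQ^T=I$, so all $\Delta_v$ vanish. Hence $P=FQ$ and $Y=X$.

Now let $Z'$ be feasible in \eqref{eq:nuc} with $\|Z'\|_*\le\|Z\|_*$. The
matrix \eqref{eq:lift} formed from $Z'$ is feasible in \eqref{eq:trace} and
has trace at most $\tr X$. So it equals $X$, and $Z'=Z$.
\end{proof}

\subsection{Large Deviations}

We measure how atypical a matrix $M\succ0$ is by the usual Wishart rate
function
\[
h(M)=\tr M-r-\log\det M\ge0.
\]
If $I+t\Delta\succ0$, then $h(M^{1/2}(I+t\Delta)M^{1/2})\ge0$, that is,
\begin{equation}\label{eq:fenchel}
t\,\tr(M\Delta)\ge\log\det(I+t\Delta)-h(M).
\end{equation}

\begin{lemma}\label{lem:wishart}
Fix $r$ and $0<\lambda<1$. There is a constant $C_0$ such that, for all
large $s$, every set $A$ of vertices of $H$, and every $B>0$,
\[
\Pr\Bigl\{\sum_{v\in A}h(M_v)>B\Bigr\}\le C_0^{|A|}e^{-\lambda sB/2}.
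\]
\end{lemma}
\begin{proof}
Put $a=s/2$ and $a'=(1-\lambda)a$. Let $F_v$ have $2(a+\kappa)$ rows, where
$\kappa\in\{0,\frac12\}$. Integration against the Wishart density
\cite{Mui} gives, for large $s$,
\[
\Ex e^{\lambda a\,h(M_v)}
=(a/e)^{\lambda ar}(1-\lambda)^{-r(a'+\kappa)}
\frac{\Gamma_r(a'+\kappa)}{\Gamma_r(a+\kappa)},
\]
where $\Gamma_r$ is the multivariate gamma function. By Stirling's formula,
$\Gamma_r(a+\kappa)$ is asymptotic to a constant times
$(a/e)^{ra}a^{r\kappa-r(r+1)/4}$. So the expectation tends to
$(1-\lambda)^{-r(r+1)/4}$. Now use independence and Markov's inequality.
\end{proof}

\section{Cliques and Multipartite Graphs}\label{sect:multi}

The construction rests on the following deterministic statement.

\begin{prop}\label{prop:cells}
Let $r\ge1$, $k\ge2$ and $0<\delta<1/6$. There are an integer $N$ and a
number $D>0$ with the following property. For every $J\ge1$ there is a
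$k$-partite graph $H$ with equal colour classes and average degree at most
$D$, whose vertex set is partitioned into $J$ \emph{cells} of size $N$, such
that positive definite matrices $(M_v)$ certify $H$ whenever
\begin{enumerate}
\item[(i)] $\sum_{v\in A}h(M_v)\le(1-\delta)D\log k$ for every cell $A$, and
\item[(ii)] in the case $k=2$, the $M_v$ have the same sum over both colour
classes.
\end{enumerate}
For $k\ge k_0(r,\delta)$ one may take $N=D=k$.
\end{prop}

We prove it for large $k$ in Section \ref{sect:large}, and for each fixed
$k$ in Section \ref{sect:fixed}.

\subsection{Cliques}\label{sect:large}

The factor $\log k$ comes from the next lemma.

\begin{lemma}\label{lem:clique}
Let $(\Delta_v)$ be admissible, let $C$ be a clique of size $k\ge2$, and let
$v\in C$. Suppose that $t>0$ and that $t\Delta_v$ has an eigenvalue
$-\tau<0$. Then $\lambda_{\max}(t\Delta_u)\ge\tau$ for
$u\in C\setminus\{v\}$, and
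\[
\sum_{u\in C\setminus\{v\}}\log\bigl(1+\lambda_{\max}(t\Delta_u)\bigr)
\ge(k-1)\log\bigl(1+\tau(k-1)\bigr).
\]
\end{lemma}
\begin{proof}
Let $\xi$ be a corresponding unit eigenvector, and put
$y_u=t\,\xi^T\Delta_u\xi\le\lambda_{\max}(t\Delta_u)$. The edge $uv$ gives
$y_u\ge\tau$. Admissibility with $a_u=1/y_u$ for $u\ne v$, and
$a_v=-\sum_{u\ne v}a_u$, gives $\sum_{u\ne v}\tau/y_u\le1$. Apply Jensen's
inequality to the convex decreasing function $z\mapsto\log(1+\tau/z)$ at the
points $\tau/y_u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cells} for large $k$]
Let the cells be $J$ copies of $K_k$. Join consecutive copies by one edge
whose ends have different colours. The resulting graph $H$ is connected and
has average degree at most $k$. Take $k\ge3$ so large that
\[
(k-1)\log\frac{k+1}2-r\log2>(1-\delta)k\log k.
\]

Let $(Q_v)$ be compatible, and let $A$ be a cell on which some $\Delta_v$ is
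nonzero. We claim that $\sum_{v\in A}\tr(M_v\Delta_v)>0$. This is clear if
all these $\Delta_v$ are PSD. Otherwise choose $t>0$ so that the least
eigenvalue among the $t\Delta_v$, $v\in A$, is $-1/2$. The block diagonal
matrix with blocks $\Delta_v$, $v\in A$, is the PSD matrix
$(Q_uQ_v^T)_{u,v\in A}$ minus a matrix of rank $r$. So it has at most $r$
negative eigenvalues. Lemma \ref{lem:clique} now gives
\[
\sum_{v\in A}\log\det(I+t\Delta_v)\ge(k-1)\log\frac{k+1}2-r\log2,
\]
and the claim follows from \eqref{eq:fenchel} and (i).

Thus $\sum_v\tr(M_v\Delta_v)>0$ unless every $\Delta_v$ vanishes. In that
case $(Q_v)$ is constant, by \eqref{eq:edge} and connectedness.
\end{proof}

\subsection{A Fixed Number of Colours}\label{sect:fixed}

For fixed $k$ we put each vertex in many cliques. We then use expansion to
control the negative eigenvalues of the $\Delta_v$.

\begin{theorem}[Marcus, Spielman and Srivastava \cite{MSS}]\label{thm:mss}
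For all integers $D_0\ge3$ and $N_0\ge2$ there is a $D_0$-regular bipartite
multigraph, with $N_0$ vertices on each side, whose biadjacency matrix has
second singular value at most $2\sqrt{D_0-1}$.
\end{theorem}

We use two standard consequences, see \cite{HLW}. First, let $S$ be a
nonempty subset of one side. The image of its indicator vector under the
biadjacency matrix has sum $D_0|S|$ and squared norm at most
$D_0^2|S|^2/N_0+4D_0|S|$. Cauchy--Schwarz gives Tanner's bound
\begin{equation}\label{eq:tanner}
|\NN(S)|\ge\frac{|S|}{|S|/N_0+4/D_0}.
\end{equation}
Second, let $D_0=3$. A set $S$ containing at most half of the vertices is
left by at least $(3-2\sqrt2)|S|/2\ge|S|/12$ edges. Integrating over level
sets, we get for each real function $f$ on the vertices, with median
$\gamma$,
\begin{equation}\label{eq:cheeger}
\sum_v|f_v-\gamma|\le12\sum_{uv}|f_u-f_v|,
\end{equation}
where edges are counted with multiplicity.

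\subsubsection{One Cell}

Fix $r,k,\delta$. For the rest of Section \ref{sect:fixed} put
\[
\eta=\frac\delta6,\qquad K=\Bigl\lceil\frac{2r}{\eta^2}\Bigr\rceil,\qquad
\beta=\frac1{2k^2K},\qquad D_0=8kK.
\]
Choose an integer $L$ with $3/\beta\le\eta L\log2$ and $2D_0+3\le\eta L$,
and put
\[
D_1=(k-1)L,\qquad B=(1-4\eta)D_1\log k.
\]
The cell size is $N=k^\ell$, where $\ell\ge L$ will be chosen last. We
require at least that
\[
y_0:=\frac1{\beta\sqrt N}\le\eta\log2.
\]

The cell has vertex set $(\mathbb Z/k\mathbb Z)^\ell$, and the colour of a
vertex is the sum of its coordinates. Join two vertices if they differ in
exactly one coordinate, and this coordinate is among the first $L$. Also,
for each colour $j$, place a $D_0$-regular multigraph from Theorem
\ref{thm:mss} between the classes $j$ and $j+1$. Repeated edges are merged.
The cell is $k$-partite, has degrees at most $D_1+2D_0$, and has the
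following properties.
\begin{enumerate}
\item[(a)] Each vertex lies in $L$ cliques of size $k$ that are otherwise
disjoint.
\item[(b)] The permutation $v\mapsto v+e_1$ sends each vertex to a
neighbour.
\item[(c)] If $|S|\le\beta N$, then $|\NN(S)|\ge K|S|$.
\end{enumerate}
For (c), apply \eqref{eq:tanner} to the largest monochromatic part of $S$.
This gives $|\NN(S)|\ge|S|/(k^2\beta+4k/D_0)=K|S|$.

\begin{lemma}\label{lem:cell}
Let $(\Delta_v)$ be admissible on the cell, and let $M_v\succ0$ satisfy
$\sum_vh(M_v)\le B$. Then
\[
\sum_v\tr(M_v\Delta_v)\ge-\varepsilon_N\sum_v\|\Delta_v\|_*,\qquad
\varepsilon_N=\frac{2(B+3/\beta)}{\sqrt N}.
\]
\end{lemma}
\begin{proof}
Put $W=\sum_v\|\Delta_v\|_*$ and $\nu=-\min_v\lambda_{\min}(\Delta_v)$. We
may assume that $W>0$. Let
\[
t=\frac{1-\eta}{\max\{\nu,\,W/\sqrt N\}}.
\]
The $rN$ eigenvalues of the matrices $t\Delta_v$ are at least $-(1-\eta)$,
and their absolute values sum to at most $\sqrt N$. For $y>0$, let $n_+(y)$
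count those above $y$, and let $n_-(y)$ count those below $-y$. Then
$y\,n_-(y)\le\sqrt N$, and
\[
\Lambda:=\sum_v\log\det(I+t\Delta_v)
=\int_0^\infty\frac{n_+(y)}{1+y}\,dy-\int_0^{1-\eta}\frac{n_-(y)}{1-y}\,dy.
\]

By (b) we have $\Delta_{v+e_1}\succeq-\Delta_v$. Monotonicity of eigenvalues
gives $n_+(y)\ge n_-(y)$. As $y_0<1/2$, it follows for $y\le y_0$ that
\[
\frac{n_+(y)}{1+y}-\frac{n_-(y)}{1-y}\ge-3y\,n_-(y)\ge-3\sqrt N.
\]
For $y_0\le y\le1-\eta$, let $S$ be the set of vertices that contribute to
$n_-(y)$. Then $n_-(y)/r\le|S|\le n_-(y)\le\beta N$. Each vertex of $\NN(S)$
contributes to $n_+(y)$. So (c) gives $n_+(y)\ge2n_-(y)/\eta^2$, and hence
\[
\frac{n_-(y)}{1-y}\le\eta\,\frac{n_+(y)}{1+y}.
\]
Combining the two ranges, we obtain
\begin{equation}\label{eq:Lambda}
\Lambda\ge-\frac3\beta+(1-\eta)\int_{y_0}^\infty\frac{n_+(y)}{1+y}\,dy.
\end{equation}

Suppose first that $\nu<W/\sqrt N$. Then $1/t\le2W/\sqrt N$. By
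\eqref{eq:fenchel} and \eqref{eq:Lambda},
$t\sum_v\tr(M_v\Delta_v)\ge-3/\beta-B$, which proves the lemma in this case.

Suppose next that $\nu\ge W/\sqrt N$. Then some $t\Delta_v$ has the
eigenvalue $-(1-\eta)$. Apply Lemma \ref{lem:clique} to the $L$ cliques
through $v$ given by (a). A positive eigenvalue $z$ contributes at least
$\log(1+z)-y_0$ to the integral in \eqref{eq:Lambda}. By concavity,
$\log(1+(1-\eta)(k-1))\ge(1-\eta)\log k$. The integral is therefore at least
\[
D_1\bigl((1-\eta)\log k-y_0\bigr)\ge(1-2\eta)D_1\log k.
\]
Thus $\Lambda\ge(1-3\eta)D_1\log k-3/\beta\ge B$, and \eqref{eq:fenchel}
gives $\sum_v\tr(M_v\Delta_v)\ge0$.
\end{proof}

\subsubsection{Joining the Cells}

\begin{proof}[Proof of Proposition \ref{prop:cells} for fixed $k$]
Take $J$ disjoint cells. Between the colour classes $0$ and $1$ of their
union, add a $3$-regular multigraph $R$ from Theorem \ref{thm:mss}. Let $H$
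be the underlying simple graph. It is connected, because $R$ is connected
and every vertex lies in a clique that contains all colours. Its degrees are
at most $D:=(1+\eta)D_1$. Moreover,
\[
(1-\delta)D\log k\le B':=(1-5\eta)D_1\log k<B.
\]
Let $(M_v)$ satisfy (i) and (ii). Let $(Q_v)$ be compatible and nonconstant,
and put $\omega=\sum_v\tr\Delta_v$.

\emph{Step 1.} We find an admissible family $(\Delta'_v)$ with
$\Delta'_u+\Delta'_v=\Delta_u+\Delta_v$ on all edges, and with
\begin{equation}\label{eq:gauge}
\sum_v\tr\Delta'_v=\omega,\qquad
\sum_v\tr(M_v\Delta'_v)=\sum_v\tr(M_v\Delta_v),\qquad
\sum_v\|\Delta'_v\|_*\le36r^2\omega.
\end{equation}

For $k\ge3$ take $\Delta'=\Delta$. The vertices $v$, $u=v+e_1$, $w=v+2e_1$
form a triangle, and
\[
2\Delta_v=(\Delta_v+\Delta_u)+(\Delta_v+\Delta_w)-(\Delta_u+\Delta_w).
\]
Each bracket is PSD, so
$\|\Delta_v\|_*\le\tr(\Delta_u+\Delta_v+\Delta_w)$. Summing over $v$ gives
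$\sum_v\|\Delta_v\|_*\le3\omega$.

For $k=2$, let $\chi_v=\pm1$ according to the colour of $v$. On an edge, the
matrix $\chi_u\Delta_u-\chi_v\Delta_v=\pm(\Delta_u+\Delta_v)$ is
semidefinite. Hence
\[
\sum_{uv\in R}\|\chi_u\Delta_u-\chi_v\Delta_v\|_*=3\omega.
\]
Let $\Gamma$ be a symmetric entrywise median of the matrices
$\chi_v\Delta_v$, and put $\Delta'_v=\Delta_v-\chi_v\Gamma$. The sums along
edges are unchanged and there are no triangles, so $(\Delta'_v)$ is
admissible. The two equalities in \eqref{eq:gauge} hold because
$\sum_v\chi_v=0$ and, by (ii), $\sum_v\chi_vM_v=0$. For the inequality,
apply \eqref{eq:cheeger} to each of the $r^2$ entries. Here we use that the
nuclear norm lies between the maximum and the sum of the absolute values of
the entries.

By \eqref{eq:edge} and connectedness, $\Delta'_u+\Delta'_v\ne0$ on some
edge. So \eqref{eq:gauge} shows that $\omega>0$.

\emph{Step 2.} There is $0<\zeta<1$, depending only on $B$ and $B'$, such
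that $h(M)\le B'$ implies
\[
M':=\frac{M-\zeta I}{1-\zeta}\succ0,\qquad h(M')\le\frac B{B'}\,h(M).
\]
To see this, write $x-1-\log x=(x-1)^2\psi(x)$, where $\psi$ is continuous
and positive on $(0,\infty)$. The eigenvalues $x$ of $M$ lie in a compact
subinterval of $(0,\infty)$ determined by $B'$. The corresponding
eigenvalues $x'$ of $M'$ satisfy $x'-1=(x-1)/(1-\zeta)$. As $\zeta\to0$, the
ratio $\psi(x')/((1-\zeta)^2\psi(x))$ tends to $1$ uniformly on this
interval.

\emph{Step 3.} None of $B,\beta,\zeta$ depends on $N$. We now fix $N$ so
large that $36r^2\varepsilon_N<\zeta$. By (i) and Step 2, Lemma
\ref{lem:cell} applies to $(M'_v)$ and $(\Delta'_v)$ on each cell. With
\eqref{eq:gauge} this gives
\[
\sum_v\tr(M_v\Delta_v)
=\zeta\omega+(1-\zeta)\sum_v\tr(M'_v\Delta'_v)
\ge(\zeta-36r^2\varepsilon_N)\,\omega>0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Write $m=cn\log n/\log k_*$, and let $n$ be large.

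\emph{Upper bound on $p_k(n,m)$.} Apply Theorem \ref{thm:lower} with
$d=\lceil2m/n\rceil$. Then $d\ge2$ and $d=O(\log n)$. Also $q\le k_*$, since
$k>\log n$ implies $d+1\le\log n$. Hence
$q^{-d/2}\ge n^{-c}(\log n)^{-1/2}$. The right side of \eqref{eq:lower} is
therefore at most $e^{-y}$, where
\[
y=\frac{n^{1-c}}{1000\,(d+1)^7\sqrt{\log n}}=n^{1-c+o(1)}.
\]
In the bipartite setting, $e^{-y}+2e^{-n/(36d^2)}\le e^{-y/2}$ for large
$n$. Thus $p_k(n,m)\le e^{-y/2}$ in all cases.

\emph{Lower bound on $p_k(n,m)$.} Fix $0<\delta<1/6$. We use only
\[
k'=\min\bigl\{k,\lfloor(\log n)^{1-\delta}\rfloor\bigr\}
\]
colours. Then $\log k'\ge(1-\delta-o(1))\log k_*$, and $k'=2$ only if $k=2$.
Take $N,D$ from Proposition \ref{prop:cells} for $k'$. Either they belong to
a finite list that does not depend on $n$, or $N=D=k'$. In both cases
$N,D\le(\log n)^{1-\delta}$. Put
\[
s=\Bigl\lfloor(1-\delta)\frac{2m}{nD}\Bigr\rfloor,\qquad
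J=\Bigl\lfloor\frac n{Ns}\Bigr\rfloor.
\]
Then $s\to\infty$ and $s=O(\log n)$. Let $H$ be the graph with $J$ cells
from the proposition. Since $0\le n-JNs<Ns\le JN$, it has a blow-up $G$ with
exactly $n$ vertices. For $k=2$, both $n$ and $N$ are even, and we give each
side $n/2$ vertices. The number of edges of $G$ is at most
\[
\tfrac12JND(s+1)^2\le\frac{nD(s+1)^2}{2s}\le m.
\]

Call a cell \emph{good} if the sum of $h(M_v)$ over it is at most
$(1-2\delta)D\log k'$. We apply Lemma \ref{lem:wishart} with
$\lambda=1-\delta$. Here $C_0^N=n^{o(1)}$ and
\[
\tfrac12sD\log k'\ge\bigl((1-\delta)^2-o(1)\bigr)c\log n.
\]
So a cell fails to be good with probability at most
\[
n^{-(1-\delta)^3(1-2\delta)c+o(1)}\le n^{-(1-6\delta)c}.
\]
Different cells use disjoint rows of $F$. Hence all cells are good with
probability at least $\exp(-2n^\gamma)$, where $\gamma=1-(1-6\delta)c<1$.
For $k\ge3$ this event implies recovery, by Proposition \ref{prop:cells} and
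Lemma \ref{lem:blow}.

For $k=2$ we must also arrange (ii). Put $A_i=\frac2nF_i^TF_i$ for the two
halves $F_1,F_2$ of $F$, and define $T\succ0$ by
\[
T^2=A_1^{-1/2}\bigl(A_1^{1/2}A_2A_1^{1/2}\bigr)^{1/2}A_1^{-1/2}.
\]
Then $TA_1T=T^{-1}A_2T^{-1}$. So replacing $F_1,F_2$ by $F_1T,F_2T^{-1}$
gives (ii) and leaves $Z$ unchanged. Each $M_v$ becomes
$T^{\pm1}M_vT^{\pm1}$. In this case $N$ and $D$ are constants, the $M_v$ in
good cells lie in a fixed compact set of positive definite matrices, and
$T\to I$ as $A_1,A_2\to I$. Hence there is a constant $\epsilon>0$ such that,
if both $\|A_i-I\|\le\epsilon$, the replacement raises the sum of $h(M_v)$
over any good cell by at most $\delta D\log2$. If all cells are good, then
(i) holds after the replacement, and $Z$ is recovered.

The entries of $A_i$ are averages of $n/2$ independent subexponential
variables. So the condition on $A_1,A_2$ fails with probability
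$e^{-\Omega(n)}$. In all cases we conclude that
\[
p_k(n,m)\ge\exp(-2n^\gamma)-e^{-\Omega(n)}
\ge\exp\bigl(-3n^{1-c+6\delta c}\bigr)
\]
for large $n$. Since $\delta$ can be arbitrarily small, the theorem follows.
\qed

\section{Conclusion}\label{sect:concl}

The failure noted in \cite{DW} is typical, for every pattern, below a
threshold of order $n\log n/\log k_*$. Above the threshold, a suitable
pattern confines it to a set of vanishing measure.

\subsection{Summary of Recovery Conditions}

Let the rank be fixed and the factors Gaussian. Prescribe any fixed
probability of recovery in $(0,1)$.
\begin{enumerate}
\item If loops are allowed, at most $(r+1)n$ entries are needed.
\item Without loops, the least number of edges is $1+o(1)$ times
\begin{enumerate}
\item $n\log n/\log\log n$, for the trace heuristic on arbitrary graphs;
\item $n\log_kn$, for the trace heuristic on $k$-partite graphs,
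$3\le k\le\log n$;
\item $n\log_2n$, for the nuclear norm heuristic on
$\frac n2\times\frac n2$ matrices.
\end{enumerate}
\item In each case of item 2, with $c$ times as many edges, $c>0$ fixed, the
largest measure of a recovery set is $\exp(-n^{1-c+o(1)})$.
\item On loopless graphs of bounded average degree, the recovery set has
measure $e^{-\Omega(n)}$. This bound is uniform in the rank.
\end{enumerate}

\subsection{Open Questions}

Theorem \ref{thm:lower} holds in every rank, but our constructions are
analysed only for fixed $r$. Since at least $rn-\binom r2$ entries are
always needed, the thresholds must change when $r$ grows fast enough. We do
not know at which rank this begins.

The proof of Theorem \ref{thm:lower} uses the colouring only to split each
neighbourhood into $k-1$ independent sets. It therefore applies to
triangle-free graphs with $q=2$. It would be interesting to find the
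threshold for graphs with no clique of size $k+1$ when $k\ge3$.

\end{document}
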